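# Many-Agent Acquisition Games with Two Locks and a Reward for Each Lock Are PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the acquisition games of Kavitha, Maheshwari and Altman, in which agents control Poisson clocks to contact ordered locks before a deadline, and learn at each contact only whether they came first. These games have been solved for any number of agents when losing the first lock ends an agent's chances. We prove a lower bound for the extension in which each lock pays its own first visitor. With two locks, many agents, and agent-dependent rewards and rate bounds, computing an $\varepsilon$-Nash equilibrium is PPAD-hard. This holds for exponentially small $\varepsilon$ when each agent has one rate bound for both locks, as in the original model. It holds for inverse-polynomial $\varepsilon$ when the bound may depend on the lock. In both cases the rates and the deadline are written in binary. The hard games have exact equilibria in time-threshold strategies, and the lower bound also covers equilibria that are not of threshold type.

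## I. Introduction

We study the partial-information acquisition games introduced in [1], which build on the competition for destinations in [3]. Agents pay to search for a sequence of locks and cannot see each other's progress. The authors of [1] keep an open loop control between consecutive information updates, and obtain time-threshold Nash equilibria (NE) for two agents and at most two locks. They propose more agents, more locks and a reward for each lock as extensions, and expect their method to carry over.

The closest later work is by Singh and Kavitha [2]. They allow any number of agents and locks, with rewards that depend on the agent and the lock. They prove that threshold best responses exist, and give an algorithm for the equilibrium. Both papers use an *exclusive rule*: an agent that is late at the first lock can earn nothing afterwards. Thus only one lock is ever contested. Under the *per-lock rule*, each lock instead pays the first agent to contact it. This is the natural rule for a research contest with a milestone prize and a final prize, where a team that misses the first can still win the second.

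We show that the efficient solution of these games stops at this change of rule, unless every problem in PPAD can be solved in polynomial time. PPAD [4] is the class for which finding an NE of a bimatrix game is complete [5]. Two locks suffice, with many agents and with agent-dependent rewards and rates as in [2]. With one rate bound per agent we prove hardness for exponentially small error. With lock-dependent bounds we prove it for inverse-polynomial error (Theorem 2). In contrast, with one lock or under the exclusive rule, exponentially small error is achievable in polynomial time (Theorem 1).

The difficulty is that the game has no network or payoff table in which to write a hard instance. In the single-rate case an agent is described by three numbers, and all agents compete for the same two locks. Our approach is to place agents in pairs. Competition for the second lock fixes the sum of the two thresholds of each pair. Competition for the first lock decides how this sum is split, and couples two pairs when their thresholds interlace in time. The resulting system of crossing chords can simulate a circuit.

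Hardness results are known for other contests. He et al. [7] prove NP-completeness of pure equilibrium existence in Tullock contests with heterogeneous elasticities. Discrete Tullock contests with explicit effort menus and general costs are PPAD-complete [8]; that reduction also keeps costly actions rare, as ours does. Papadimitriou and Peng [9] prove PPAD-hardness for public goods games on a directed network given in the input. We know of no earlier PPAD-hardness result for acquisition games. Our reduction starts from the Pure-Circuit problem of Deligkas et al. [6].

## II. Problem Description

There are $N$ agents, two ordered locks and a deadline $T$. An agent can search for lock two only after it has contacted lock one.

**Information structure:** An agent observes its own contacts. At a contact it also receives a flag, which is *successful* if no other agent has contacted that lock earlier, and *unsuccessful* otherwise.

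**Actions:** At time $0$, agent $i$ chooses a measurable rate $a^i:[0,T]\to[0,\beta^i]$. Its contact time $\tau_1^i$ with lock one satisfies
$$P(\tau_1^i>t)=e^{-\bar a^i(t)},\qquad \bar a^i(t):=\int_0^t a^i(s)\,ds .$$
At this contact it chooses a rate function for lock two, bounded by $\mu^i$, which determines $\tau_2^i$. Each contact occurs when the integrated rate reaches an independent unit exponential variable. A contact that does not occur by $T$ has time $\infty$. The model of [1], [2] has $\mu^i=\beta^i$. We write $F^i(t):=\sum_{j\ne i}\bar a^j(t)$, so that a contact with lock one at time $t$ is successful with probability $e^{-F^i(t)}$.

**Strategy:** A strategy $\pi^i$ consists of $a^i$ and a measurable choice of the second rate function for every flag and first contact time. The policy $\Gamma(\theta)$ searches at full rate until time $\theta$ and then stops. A *threshold strategy* uses some $\Gamma(\theta)$ for lock one and, for each flag, either stays silent or searches for lock two at full rate until $T$.

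**Rewards/Costs:** An agent pays $\nu$ times its integrated rate. The expected integrated rate spent on a lock equals the probability of contacting it. Under the per-lock rule, the utility is therefore
$$J^i(\pi)=\sum_{k=1}^2\Big(c_k^i\,P(i\text{ is first at lock }k)-\nu P(\tau_k^i\le T)\Big),\tag{1}$$
with rewards $c_k^i\ge 0$. Under the exclusive rule, $c_2^i$ is instead paid when $i$ contacts lock two after being first at lock one. The one lock problem is the case $c_2^i=0$ for all $i$.

**Game formulation:** A profile is an $\varepsilon$-NE if no agent can gain more than $\varepsilon$ by changing its strategy. The *equilibrium problem* takes as input a game and $\varepsilon>0$, with all numbers rational and in binary. It asks for numbers $P^1,\dots,P^N$ such that some $\varepsilon$-NE satisfies
$$|P^i-P(\tau_1^i\le T)|\le\varepsilon\quad\text{for all } i.$$
An algorithm that outputs the thresholds, or the piecewise constant rates, of an $\varepsilon$-NE solves this problem. Thus our lower bound does not depend on how strategies are represented.

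## III. One Lock Problem and the Exclusive Rule

### A. Best response for a single search

Suppose a contact at time $t$ brings a net gain $g(t)$, where $g:[0,T]\to\mathbb R$ is non-increasing. A rate function $a\le\beta$ with contact time $\tau$ has value $V(a):=E[g(\tau);\tau\le T]$. Call $\theta\in[0,T]$ a *crossing point* if $g\ge0$ on $[0,\theta)$ and $g\le0$ on $(\theta,T]$. Part i) below is the threshold principle of [2]. Part ii) is the quantitative form that we need.

**Lemma 1. [Single search]** i) For every crossing point $\theta$, the policy $\Gamma(\theta)$ maximizes $V$.

ii) If $V(a)\ge\max V-\epsilon$ and $0\le t_1\le t_2\le T$, then
$$\big(g(t_1)-g(t_2)^+\big)e^{-\beta t_2}\big(\beta t_1-\bar a(t_1)\big)\le\epsilon,\qquad -g(t_2)\,P(t_2<\tau\le T)\le\epsilon .$$

**Proof:** See Appendix A. ∎

### B. Nash equilibrium

The next statement adds a running time to the characterization in [2]. We include it for comparison.

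**Theorem 1. [Tractable cases]** With one lock, or with two locks under the exclusive rule, an $\varepsilon$-NE in threshold strategies can be computed in time polynomial in the size of the game and $\log(1/\varepsilon)$.

**Proof:** See Appendix A. ∎

In these cases the gain from a contact at time $t$ depends only on what the others did before $t$, so one sweep through time finds all thresholds. Under the per-lock rule, the gain also depends on agents that contact lock one later and then overtake.

## IV. Two Lock Problem with a Reward for Each Lock

**Theorem 2. [Lower bound]** Consider two-lock games under the per-lock rule, with $N$ part of the input, $\nu=1$ and agent-dependent rewards in $[0,2]$. The equilibrium problem is PPAD-hard in each of the following cases:

(a) $\mu^i=\beta^i$ for every agent, and $\varepsilon$ is part of the input;

(b) $\mu^i$ may differ from $\beta^i$, and $\varepsilon=N^{-C}$ for a suitable absolute constant $C$.

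Both statements hold even for games that have an exact NE in threshold strategies.

One construction gives both cases. We first describe the problem that it simulates.

### A. The chord problem

There are $n$ chords. Chord $p$ has ends $l_p<r_p$, and the $2n$ ends are the numbers $1,\dots,2n$. It also has a range $b_p\in\{1,2\}$ and rational constants $h_p,d_p$.

A vector $y$ places a *charge* $y_p$ at $l_p$ and a charge $-y_p$ at $r_p$. Let $I_p(y)$ be the total charge strictly between $l_p$ and $r_p$. This linear map is given by the usual skew-symmetric intersection matrix of a chord diagram (see, e.g., [10]). Put
$$f_p(y):=h_p-d_py_p+I_p(y).$$
A *$\delta$-solution* is a point $y$ of the box $\prod_p[-b_p,b_p]$ such that, for every $p$,
$$f_p(y)>\delta\ \Rightarrow\ y_p\ge b_p-\delta,\qquad f_p(y)<-\delta\ \Rightarrow\ y_p\le -b_p+\delta .$$

**Lemma 2. [Chords are hard]** Finding a $\delta$-solution is PPAD-hard, even when $|h_p|$, $|d_p|$ and $1/\delta$ are bounded by a fixed polynomial in $n$.

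**Proof:** See Appendix B. ∎

### B. The game

Fix a chord problem. The relative speeds at lock two, and a constant $\sigma$, are
$$\text{case (a): } m_p=p,\ \ \sigma=\big(n\,(2n)!\big)^{-n};\qquad \text{case (b): } m_p=(16n^2)^{p-n},\ \ \sigma=\tfrac1{16}.$$
Let $K_{pq}:=m_q/(m_p+m_q)$. This is the probability that an exponential clock of rate $m_q$ rings before an independent one of rate $m_p$.

**Lemma 3. [Race matrix]** For all $\xi\in\mathbb R^n$, we have $\sum_p p\,\xi_p(K\xi)_p\ge\sigma\|\xi\|_2^2$.

**Proof:** See Appendix B. ∎

**Scales:** Let $Q$ be the least integer that is at least $2$, $n$, $1/\delta$, $1/\sigma$ and all $|h_p|,|d_p|$. Put
$$\eta=Q^{-C_0},\quad \rho=\eta^3,\quad \kappa=\eta^8,\quad \varepsilon=\eta^{41},\quad H=100n^3,\quad T=H+\frac1{m_1(\kappa\rho)^3}.$$
From now on, $O(x)$ denotes a quantity bounded in absolute value by $Q^{C_1}|x|$, where $C_1$ is an absolute constant that does not depend on $C_0$. We take $C_0$ to be a sufficiently large absolute integer. Every $O(\eta)$ term is then smaller than $\delta$ and than the numerical constants used below.

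**Encoding:** Chord $p$ is represented by the two times
$$t_p^L(y)=8l_p+\frac{b_p+y_p}{p},\qquad t_p^R(y)=8r_p+\frac{b_p-y_p}{p}.$$
The number $X_p^0:=p\,(t_p^L+t_p^R)\le 32n^2$ does not depend on $y$. Writing $\wedge$ for the minimum, define
$$\Phi(t)=\sum_{k=0}^{4n}(t\wedge 8k),\qquad \Lambda(t,y)=\sum_q q\big[(t\wedge t_q^L(y))+(t\wedge t_q^R(y))\big].$$
For constants $\alpha_p,e_p$, let
$$\varphi_p(y)=\alpha_p+e_p(t_p^L-t_p^R)+\frac{\Phi(t_p^R)-\Phi(t_p^L)}{\eta}+\Lambda(t_p^R,y)-\Lambda(t_p^L,y).\tag{2}$$

**Lemma 4. [Calibration]** Let $Y$ be the set of $y$ for which all $t_p^L(y),t_p^R(y)\ge-1$. One can compute rationals $\alpha_p,e_p=O(1/\eta)$ in polynomial time such that
$$\varphi_p(y)=\tilde f_p(y)-w_p(y_p)/\eta\quad\text{on } Y,$$
where:

i) $\tilde f_p$ equals $f_p$ on the box, and is $O(1)$ and $O(1)$-Lipschitz on $Y$;

ii) $w_p$ is non-decreasing and vanishes on $[-b_p,b_p]$, and outside this interval $|w_p(y_p)|\ge\min\{1,(|y_p|-b_p)/p\}$.

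**Proof:** See Appendix B. ∎

**Agents:** With these constants, put
$$\lambda_p=\tfrac2p\big(1+\rho(e_p-p)\big),\qquad \omega^{(p,R)}=\lambda_p(KX^0)_p,\qquad \omega^{(p,L)}=\omega^{(p,R)}+\rho\alpha_p .$$
The game has $\nu=1$ and the following $N=6n+2$ agents.

| Agent $i$ | $\beta^i$ | $\mu^i$ | $c_1^i$ | $c_2^i$ |
|---|---|---|---|---|
| two *pacers* | $\kappa/2$ | $\kappa/2$ | $2$ | $0$ |
| *markers* $k=1,\dots,4n$, with $\omega^i=8k$ | $\kappa\eta^2$ | $\kappa\eta^2$ | $1/(1-\kappa\omega^i)$ | $0$ |
| *runners* $(p,L),(p,R)$, $p=1,\dots,n$ | $\kappa\rho p$ | $\kappa\rho m_p$ | $2\rho/(\rho+\lambda_p)$ | $2-c_1^i+\kappa c_1^i\omega^i$ |

The pacers make lock one lose value at a steady rate. The markers stop near the times $8k$ and produce the term $w_p$, which keeps $y$ close to the box. The runners carry the variables. We write $p(i)$ for the pair of runner $i$.

We have $\lambda_p=2/p+O(\eta^2)$ and $|\omega^i|\le65n^3$. For runners, $\rho/2\le c_1^i\le 2n\rho$ and $3/2\le c_2^i\le2$. All rewards lie in $[0,2]$. The bounds $\beta^i$ of the markers and runners sum to $O(\kappa\eta^2)$, which is at most $\kappa/400$.

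### C. Best responses

Given the first-lock rates, define for a marker or runner $i$
$$B^i(t)=\omega^i-t-\frac1\kappa\sum_{\substack{j\ne i\\ j\text{ not a pacer}}}\bar a^j(t)-\frac{\lambda_{p(i)}}{\kappa\rho}\sum_{\substack{j\ne i\\ j\text{ a runner}}}K_{p(i)p(j)}\,\bar a^j(T),\tag{3}$$
where the last term is omitted for markers. Up to a scale factor and a small error, this is the net gain from contacting lock one at time $t$.

**Theorem 3. [Approximate equilibria are nearly threshold]** In every $\varepsilon$-NE of this game, each marker and each runner $i$ has a time $\theta^i\in[0,H]$ such that
$$\bar a^i(t)=\beta^i\big((t\wedge\theta^i)+O(\eta^4)\big)\quad\text{for all }t\le T,\tag{4}$$
$$B^i(\theta^i)\le0,\quad\text{with equality if }\theta^i>0.\tag{5}$$
Moreover, the game has an exact NE in threshold strategies.

**Proof:** See Appendix C. ∎

### D. Nash equilibrium

**Theorem 4. [Equilibria solve the chord problem]** Let $(P^i)$ solve the equilibrium problem for this game and this $\varepsilon$. Solve the equations $t_p^L(y)=P^{(p,L)}/\beta^{(p,L)}$, and let $\hat y$ be the projection of the result onto the box. Then $\hat y$ is a $\delta$-solution.

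**Proof:** Take the corresponding $\varepsilon$-NE and the times $\theta^i$ of Theorem 3.

*Markers.* For marker $k$, we have $B^k(t)=8k-t+O(\eta^2)$ on $[0,H]$. Hence $\theta^k=8k+O(\eta^2)$ by (5). By (4), the sum of $\bar a^k(t)/\kappa$ over the markers equals $\eta^2\Phi(t)+O(\eta^4)$.

*Runners.* Put
$$X_p=p\big(\theta^{(p,L)}+\theta^{(p,R)}\big),\qquad \xi=X-X^0,\qquad \Lambda_\theta(t)=\sum_{j\text{ a runner}}p(j)\,(t\wedge\theta^j).$$
Let $i$ belong to pair $p$. Since $K_{pp}=1/2$, equations (3) and (4) give
$$B^i(\theta^i)=\omega^i-\theta^i-\eta^2\Phi(\theta^i)-\rho\big(\Lambda_\theta(\theta^i)-p\theta^i\big)-\lambda_p\big((KX)_p-\tfrac p2\theta^i\big)+O(\eta^4).$$
The choice of $\lambda_p$ cancels the term $-\theta^i$. With $\alpha^i=\alpha_p$ for the left runner and $\alpha^i=0$ for the right runner, we obtain
$$B^i(\theta^i)=-\lambda_p(K\xi)_p+\rho\Big[\alpha^i+e_p\theta^i-\frac{\Phi(\theta^i)}{\eta}-\Lambda_\theta(\theta^i)\Big]+O(\eta^4).\tag{6}$$

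*Lock two fixes the sums.* The last two terms of (6) are $O(\eta^2)$. By (5), $(K\xi)_p\ge-O(\eta^2)$ for every $p$. If $\xi_p>0$, one threshold of pair $p$ is positive, so (5) gives $(K\xi)_p=O(\eta^2)$. Whatever the sign of $\xi_p$, it follows that $\xi_p(K\xi)_p\le O(\eta^2)|\xi_p|$. Lemma 3 and $1/\sigma\le Q$ now give $\|\xi\|_2=O(\eta^2)$.

*Lock one fixes the splits.* Define $y$ by $t_p^L(y)=\theta^{(p,L)}$. Then $t_p^R(y)=\theta^{(p,R)}+O(\eta^2)$, so $y\in Y$. The bracket in (6) is $O(1/\eta)$-Lipschitz in the thresholds. Subtracting the two equations (6) of pair $p$, and using (2) and Lemma 4,
$$B^{(p,L)}(\theta^{(p,L)})-B^{(p,R)}(\theta^{(p,R)})=\rho\big[\tilde f_p(y)-w_p(y_p)/\eta+O(\eta)\big].\tag{7}$$

If $y_p>b_p$, then $\theta^{(p,L)}>0$, so the left side of (7) is non-negative by (5). Hence $w_p(y_p)=O(\eta)$, and $y_p\le b_p+O(\eta)$. If $y_p<-b_p$, then $\theta^{(p,R)}>0$, and the same argument gives $y_p\ge-b_p-O(\eta)$.

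Thus $y$ is within $O(\eta)$ of the box. All runner thresholds are therefore positive, and the left side of (7) is zero.

By (4), $P^{(p,L)}/\beta^{(p,L)}=\theta^{(p,L)}+O(\eta^4)$. Hence $\hat y=y+O(\eta)$, and
$$f_p(\hat y)=w_p(y_p)/\eta+O(\eta).$$
If $f_p(\hat y)>\delta$, then $w_p(y_p)>0$. So $y_p>b_p$ and $\hat y_p\ge b_p-\delta$. The case $f_p(\hat y)<-\delta$ is symmetric. ∎

**Proof of Theorem 2:** Apply the construction to the instances of Lemma 2. In both cases $Q$ has polynomially many bits, so the game is built in polynomial time. Theorem 4 recovers a $\delta$-solution in polynomial time, and Theorem 3 supplies the exact threshold NE.

In case (a), $m_p=p$ gives $\mu^i=\beta^i$ for all agents. In case (b), $Q$ is bounded by a fixed polynomial in $N$. Hence $N^{-C}\le\eta^{41}$ for a suitable $C$, and a solution with error $N^{-C}$ is also one with error $\eta^{41}$. ∎

**Remarks:** a) By Theorem 1, the problem becomes tractable if the second lock is removed or the exclusive rule is restored. b) In the exact equilibria found in Appendix C, no agent uses its flag. Thus the hardness persists when beliefs and best responses are simple. It comes from making the thresholds consistent with each other.

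## V. Extensions and Future Work

Our games need many agents and agent-dependent rewards. They also use rates of exponentially different sizes: between pacers and runners in case (a), and among the second-lock rates in case (b). We do not know whether inverse-polynomial error is hard with one rate bound per agent, or whether constant error is hard with two locks. We have not addressed membership in PPAD for general instances.

Our proof uses the reward at lock one in an essential way. The race in which overtaking is allowed but only the last lock pays would need a different construction.

## Conclusions

We considered acquisition games with many heterogeneous agents in which each lock rewards its first visitor. Already with two locks, the equilibrium problem is PPAD-hard. This holds for exponentially small error with one rate bound per agent, and for inverse-polynomial error with lock-dependent bounds. Threshold equilibria still exist in the hard games, but an efficient method for finding them would solve every problem in PPAD.

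## References

[1] V. Kavitha, M. Maheshwari and E. Altman, "Acquisition games with partial-asymmetric information," arXiv:1909.06633, 2019.

[2] V. Singh and V. Kavitha, "Asymmetric information acquisition games," arXiv:2009.02053, 2020.

[3] E. Altman, "A stochastic game approach for competition over popularity in social networks," *Dynamic Games and Applications*, vol. 3, no. 2, pp. 313–323, 2013.

[4] C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences*, vol. 48, no. 3, 1994.

[5] X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, vol. 56, no. 3, 2009.

[6] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," *Proc. FOCS*, 2022; arXiv:2209.15149.

[7] Y. He, F. Yao, Y. Yu, X. Qiu, M. Li and H. Xu, "The complexity of Tullock contests," arXiv:2412.06444, 2024.

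[8] "Computing equilibria in discrete Tullock contests," arXiv:2612.35232, 2026.

[9] C. Papadimitriou and B. Peng, "Public goods games in directed networks," *Proc. ACM EC*, 2021.

[10] R. Dogra and S. Lando, "Skew characteristic polynomial of graphs and embedded graphs," arXiv:2201.07084, 2022.

## Appendix A: Proofs Related to the One Lock Problem

**Proof of Lemma 1:** For $x>0$ let $t(x)=\sup\{t:g(t)>x\}$, with $\sup\emptyset=0$. Then $t(x)\le\theta$, and
$$V(a)=\int_0^\infty\big(1-e^{-\bar a(t(x))}\big)dx-E[g(\tau)^-;\tau\le T].$$
Therefore
$$V(\Gamma(\theta))-V(a)=\int_0^\infty\big(e^{-\bar a(t(x))}-e^{-\beta t(x)}\big)dx+E[g(\tau)^-;\tau\le T].$$
Both terms are non-negative, which proves i).

If $g(t_2)^+<x<g(t_1)$, then $t_1\le t(x)\le t_2$. Since $\beta t-\bar a(t)$ is non-decreasing, the integrand is then at least $e^{-\beta t_2}(\beta t_1-\bar a(t_1))$. This gives the first bound in ii). The expectation term gives the second. ∎

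**Proof of Theorem 1:** Under the exclusive rule, silence is optimal after an unsuccessful contact. After a successful one, Lemma 1 shows that full rate is optimal if $c_2^i>\nu$, and silence otherwise. The net gain from contacting lock one at $t$ is thus
$$g^i(t)=e^{-F^i(t)}\Big[c_1^i+(c_2^i-\nu)^+\big(1-e^{-\mu^i(T-t)}\big)\Big]-\nu .$$
It is non-increasing, and has a Lipschitz constant of polynomial bit length. Against thresholds $\theta^j$, it depends only on the numbers $t\wedge\theta^j$.

Start at $t_0=0$ with all agents active, and compute gains as if the active agents never stop. By bisection on a fixed, exponentially fine grid, find $t\in[t_0,T]$ with both of these properties:

- $t=t_0$, or all active agents have $g^i(t)\ge-\varepsilon/2$;
- $t=T$, or an identified active agent has $g^i(t)\le\varepsilon/2$.

Retire that agent with threshold $t$, or retire all active agents if $t=T$. Set $t_0=t$ and repeat.

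After at most $N$ rounds, $g^i\ge-\varepsilon/2$ before $\theta^i$ and $g^i\le\varepsilon/2$ after it. Replace $g^i$ by $\max\{g^i,0\}$ before $\theta^i$, by $0$ at $\theta^i$, and by $\min\{g^i,0\}$ after it. This changes every value $V(a)$ by at most $\varepsilon/2$ and makes $\theta^i$ a crossing point. By Lemma 1, $\Gamma(\theta^i)$ is $\varepsilon$-optimal. ∎

## Appendix B: Proofs Related to the Construction

**Proof of Lemma 2:** A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must give every node a value in $\{0,1,\bot\}$ so that the following hold.

- NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$. If some input is $1$, then $w$ is $0$.
- PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, both outputs equal it.

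This problem is PPAD-complete [6, Theorem 2.1].

*An affine form.* For a NOR gate put $\phi_w(x)=-1-x_u-x_v$. For a PURIFY gate put $\phi_v(x)=x_u+\frac12$ and $\phi_w(x)=x_u-\frac12$. Suppose that $x$ has entries in $[-1,1]$ and that, for every node $v$,
$$\phi_v(x)\ge\tfrac38\Rightarrow x_v\ge\tfrac78,\qquad \phi_v(x)\le-\tfrac38\Rightarrow x_v\le-\tfrac78 .\tag{8}$$
Read $x_v\ge\frac78$ as $1$, $x_v\le-\frac78$ as $0$, and anything else as $\bot$.

At a NOR gate, two zeros give $\phi_w\ge\frac34$, and a one gives $\phi_w\le-\frac78$. At a PURIFY gate, a pure input is copied to both outputs, and we always have $\phi_v\ge\frac12$ or $\phi_w\le-\frac12$. So (8) solves the instance.

Write $\phi_v(x)=\phi_v(0)+\sum_uA_{vu}x_u$, where $A_{vu}\in\{0,\pm1\}$ and $A_{vv}=0$. Let $k$ be the number of non-zero entries of $A$. Put $\gamma=1/(100k^2)$ and $\delta=\gamma^2$.

*The chords.* Each node $v$ gets a block of consecutive positions. The block contains a *main* chord with variable $x_v$, a *mirror* chord with variable $x_v'$, and three gaps called ports, in this order:

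> left end of main, port $+$, left end of mirror, port $0$, right end of main, port $-$, right end of mirror.

For each $A_{vu}\ne0$ we add a *wire* chord. Its head lies in port $0$ of $v$. Its tail lies in port $+$ or $-$ of $u$, according to the sign of $A_{vu}$. Ends inside a port are ordered arbitrarily. The data are as follows.

| Chord | $b$ | $h$ | $d$ |
|---|---|---|---|
| main chord of $v$ | $1$ | $2\gamma\phi_v(0)$ | $-1-\gamma\sum_wA_{wv}$ |
| mirror | $2$ | $0$ | $1$ |
| wire | $1$ | $0$ | $1/\gamma$ |

Take a $\delta$-solution. Let $z_e$ be the charge of wire $e$ at its head, and $\zeta=\sum_e|z_e|$. Let $Z_v^+,Z_v^0,Z_v^-$ be the total wire charges in the ports of $v$. Define the *level* of a port as the total charge of main and mirror chords to its left. The three levels in block $v$ are $x_v$, $x_v+x_v'$ and $x_v'$.

*Wires.* We have $|I_e|\le5+\zeta\le5+k$. If $f_e>\delta$, then $y_e\ge1-\delta$, and so $f_e\le5+k-(1-\delta)/\gamma<0$, a contradiction. The other sign is symmetric, so $|f_e|\le\delta$. Whichever end of $e$ is the left one, this gives
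$$\big|z_e/\gamma-(\text{level at tail}-\text{level at head})\big|\le\zeta+\delta .\tag{9}$$
Summing over the wires, $\zeta\le k\gamma(6+\zeta)$. Hence $\zeta\le7k\gamma$.

*Mirrors.* Here $f=-x_v'-x_v+Z_v^0+Z_v^-$. Since $|x_v|\le1$ and the mirror has range $2$, the same argument gives
$$|x_v'+x_v-Z_v^0-Z_v^-|\le\delta .\tag{10}$$
Thus $|x_v+x_v'|\le8k\gamma$. By (9), the wire from $u$ to $v$ satisfies
$$|z_e-\gamma A_{vu}x_u|\le24k\gamma^2 .\tag{11}$$

*Main chords.* The charge inside the main chord of $v$ is $x_v'+Z_v^++Z_v^0$. By (10), its value of $f$ is within $\delta$ of
$$2\gamma\phi_v(0)+\gamma x_v\sum_wA_{wv}+2Z_v^0+Z_v^++Z_v^- .$$
By (11), $Z_v^0$ is close to $\gamma\sum_uA_{vu}x_u$, and $Z_v^++Z_v^-$ is close to $-\gamma x_v\sum_wA_{wv}$. Each wire has at most one end in the block. Therefore
$$|f-2\gamma\phi_v(x)|\le\delta+48k^2\gamma^2\le0.49\gamma .$$
If $\phi_v(x)\ge\frac38$, then $f\ge0.26\gamma>\delta$, so $x_v\ge1-\delta\ge\frac78$. The other sign is symmetric. This proves (8). ∎

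**Proof of Lemma 3:** *Case (a).* The quadratic form is $\sum_{p,q}(p\xi_p)(q\xi_q)/(p+q)$. The matrix $(1/(p+q))$ is the Gram matrix of the functions $t^{p-1/2}$ on $[0,1]$, so it is positive definite. It becomes integral after multiplication by $(2n)!$, so its determinant is at least $((2n)!)^{-n}$. Its trace is at most $n$. Hence its least eigenvalue is at least $\sigma$.

*Case (b).* Replace $K_{pq}$ by $1$, $\frac12$ or $0$ according as $q>p$, $q=p$ or $q<p$. Each entry changes by at most $1/(16n^2)$, so the form changes by at most $\|\xi\|_2^2/16$. With $S_k=\sum_{p\ge k}\xi_p$, the new form is
$$\tfrac12\sum_{p,q}(p\wedge q)\,\xi_p\xi_q=\tfrac12\sum_kS_k^2\ge\tfrac18\|\xi\|_2^2,$$
because $\xi_k=S_k-S_{k+1}$. ∎

**Proof of Lemma 4:** Fix $p$, and put $z=(b_p+y_p)/p$ and $\ell=2b_p/p\in(0,4]$. Then $t_p^L=8l_p+z$ and $t_p^R=8r_p+\ell-z$. On $Y$ both times lie in $[-1,32n]$, where $\Phi'(t)=4n-\lfloor t/8\rfloor$ almost everywhere. Thus
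$$\frac{d}{dz}\big[\Phi(t_p^R)-\Phi(t_p^L)\big]=-(8n-l_p-r_p)-\chi(z),\qquad \chi(z)=-\Big\lfloor\frac z8\Big\rfloor-\Big\lfloor\frac{\ell-z}8\Big\rfloor .$$
Since $0<\ell/8<1$, the function $\chi$ takes values in $\{0,1\}$. It is $0$ on $(0,\ell)$, and $1$ on $(-1,0)$ and $(\ell,\ell+1)$. So $w_p(y_p):=\int_0^z\chi$ satisfies ii), and
$$\Phi(t_p^R)-\Phi(t_p^L)=L_1(y_p)-w_p(y_p)$$
for an affine function $L_1$.

On the box, the $2n$ times have the same order as the ends of the chords. A time $t$ of chord $q$ contributes to $\Lambda(t_p^R,y)-\Lambda(t_p^L,y)$ the amount

- $0$, if $t\le t_p^L$;
- $qt-qt_p^L$, if $t_p^L<t<t_p^R$;
- $q(t_p^R-t_p^L)$, if $t\ge t_p^R$.

Now $qt$ is a constant plus the charge at that end. So, on the box, the difference equals $I_p(y)+L_2(y_p)$ for an affine function $L_2$. Both $L_1$ and $L_2$ have explicit rational coefficients of size $O(1)$.

Finally, $t_p^L-t_p^R=8(l_p-r_p)+2y_p/p$ is affine and non-constant. We can therefore choose $\alpha_p,e_p=O(1/\eta)$ so that, identically in $y_p$,
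$$\alpha_p+e_p(t_p^L-t_p^R)+L_1(y_p)/\eta+L_2(y_p)=h_p-d_py_p .$$
The lemma then holds with
$$\tilde f_p(y)=h_p-d_py_p-L_2(y_p)+\Lambda(t_p^R,y)-\Lambda(t_p^L,y).\qquad∎$$

## Appendix C: Two Lock Proofs

**Proof of Theorem 3:** Call the behaviour at lock two *plain* if every runner searches at full rate whatever its flag, and all other agents stay silent. Let $\hat J^i(a)$ be the utility under first-lock rates $a$ and plain behaviour. Then $\hat J^i(a)=E[g^i(\tau_1^i);\tau_1^i\le T]$, where
$$g^i(t)=c_1^ie^{-F^i(t)}-1+E\big[\big(c_2^iZ^i(t+S^i)-1\big)\mathbf 1_{\{t+S^i\le T\}}\big].\tag{12}$$
The last term is present only for runners. In it, $S^i$ is exponential with rate $\mu^i$, and $Z^i(s)$ is the probability that no other runner has contacted lock two by time $s$. The function $g^i$ does not depend on $a^i$.

Fix an $\varepsilon$-NE $\pi$ with first-lock rates $a$. We do not assume that $\pi$ is plain.

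**Step 1: Pacers and markers.** For these agents, $J^i(\pi)=\hat J^i(a)-P(\tau_2^i\le T)$. Hence $a^i$ is $\varepsilon$-optimal for $g^i$, and $P(\tau_2^i\le T)\le\varepsilon$.

**Step 2: Both pacers search until $H$.** We claim that each pacer satisfies
$$\bar a^i(t)\ge\kappa t/2-150\varepsilon\quad\text{for }t\le H.\tag{13}$$
A pacer has $F^i(t)\le\kappa t$, so $g^i(t)\ge1-2\kappa t$. Put $t_1=1/(10\kappa)$ and $t_2=4/\kappa$, and note that $H\le t_1\le t_2\le T$.

The utilities of the two pacers sum to at most $1$. If both had $g^i(t_2)>\frac34$, each could obtain $\frac34(1-e^{-2})>0.64$ with $\Gamma(t_2)$, which is impossible in an $\varepsilon$-NE. So one pacer has $g^i(t_2)\le\frac34$, while $g^i(t_1)\ge0.8$. Lemma 1 gives $\kappa t_1/2-\bar a^i(t_1)\le20e^2\varepsilon\le150\varepsilon$. This proves (13) for that pacer, and also $\bar a^i(t_1)\ge0.04$.

The other pacer $j$ then has $g^j(t_1)\le2e^{-0.04}-1<0.93$ and $g^j(H)\ge0.99$. Lemma 1, applied at the times $H$ and $t_1$, proves (13) for $j$.

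**Step 3: Runners stop by $H$.** Whatever happens at lock two, a runner's expected net gain from a first contact after $H$ is at most
$$c_1^ie^{-F^i(H)}+c_2^i-2\le\kappa c_1^i\big(\omega^i-H+O(\kappa)\big)\le-\kappa\rho/2,$$
by (13). Stopping the first search at $H$ changes nothing on the event $\{\tau_1^i\le H\}$. Hence $P(H<\tau_1^i\le T)\le2\varepsilon/(\kappa\rho)=2\eta^{30}$, and
$$\bar a^i(t)\le\beta^i(t\wedge H)+O(\eta^{30})\quad\text{for }t\le T.\tag{14}$$
In particular, the numbers $\bar a^i(T)$ of the runners sum to $O(\kappa\rho)$, which is at most $1/100$.

**Step 4: The flag says little about the runners.** Let $U^j(t)=1-e^{-F^j(t)}$ be the probability that a contact of agent $j$ at time $t$ is unsuccessful. Every agent faces at least one pacer. So (13) gives $U^j(t)\ge\kappa(t\wedge H)/4-O(\varepsilon)$, and
$$\sum_{i\text{ a runner}}\beta^i(t\wedge H)\le U^j(t)/100+O(\varepsilon).\tag{15}$$

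For a runner $i$, let $A^i$ be the event that no other runner ever contacts lock one. Fix $t$. Let $D$ be either the event that some agent other than $i$ contacts lock one by $t$, or its complement. Then
$$P(D\setminus A^i)\le P(D)/50+O(\eta^{30}).\tag{16}$$
To see this, split $D\setminus A^i$ into two parts. In the first part, another runner makes its contact by $t$. This part is empty for the second choice of $D$. For the first choice, (14) and (15) bound its probability by $P(D)/100+O(\eta^{30})$. In the remaining part, no other runner makes its contact by $t$, but one does later. By independence of the clocks, this part has probability at most $P(D)/100$.

**Step 5: The gain functions.** For a runner, $Z^i\ge0.99$ and $c_2^i\ge\frac32$. So $s\mapsto(c_2^iZ^i(s)-1)\mathbf 1_{\{s\le T\}}$ is non-negative and non-increasing. By (12), every $g^i$ is therefore continuous and non-increasing on $[0,T]$. We claim that, for markers and runners,
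$$g^i(t)=\kappa c_1^i\big(B^i(t)+O(\kappa)\big)\quad\text{for }t\le H.\tag{17}$$

On $[0,H]$ we have $e^{-F^i}=1-F^i+O(\kappa^2)$, and the pacers contribute $\kappa t+O(\varepsilon)$ to $F^i(t)$. A marker has $g^i=c_1^i(e^{-F^i}-1+\kappa\omega^i)$, which gives (17).

Now let a runner $i$ contact lock one at $t\le H$, under plain behaviour. Each of the following events has probability $O(\kappa^2\rho^2)$:

- $t+S^i>T$, by the choice of $T$;
- two other runners contact lock one, by (14);
- another runner contacts lock one after $H$, by Step 3.

Suppose runner $j$ contacts lock one at $s\le H$. Since $S^j-S^i$ has density $O(\kappa\rho)$,
$$P(s+S^j<t+S^i)=K_{p(i)p(j)}+O(\kappa\rho).$$
Also $P(\tau_1^j\le T)=\bar a^j(T)+O(\kappa^2\rho^2)$. Thus $i$ wins lock two with probability $1-M+O(\kappa^2\rho^2)$, where $M$ is the sum of $K_{p(i)p(j)}\bar a^j(T)$ over the other runners. Substituting the value of $c_2^i$,
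$$g^i(t)=c_1^i\big(e^{-F^i(t)}-1+\kappa\omega^i\big)-(2-c_1^i)M+O(\kappa^2\rho^2).$$
Since $2-c_1^i=c_1^i\lambda_{p(i)}/\rho$, this proves (17). In particular $g^i(H)<0$ for markers and runners, because $B^i(H)\le-35n^3$.

**Step 6: A runner can nearly secure its best plain utility.** Let $V^i$ be the maximum of $\hat J^i$ over the first-lock rates of runner $i$. By Lemma 1 and Step 5, it is attained by some $\Gamma(\theta)$ with $\theta\le H$. Let $i$ deviate from $\pi$ to this policy, followed by full rate at lock two.

Couple this profile with the plain one that has the same first-lock rates, using the same unit exponentials. The other runners reach lock two no earlier than under plain behaviour. So $i$ does at least as well as under plain behaviour, unless a pacer or marker $j$ contacts lock two.

The deviation affects such an agent $j$ only through its flag. For any contact time $t$, the probability of a successful flag grows by a factor of at most $e^{\bar a^i(T)}\le2$. By (15), the probability of an unsuccessful flag becomes at most
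$$U^j(t)+\beta^i(t\wedge H)\le2U^j(t)+O(\varepsilon).$$
By Step 1, agent $j$ still contacts lock two with probability $O(\varepsilon)$. As $\pi$ is an $\varepsilon$-NE, we conclude that
$$J^i(\pi)\ge V^i-O(\varepsilon).\tag{18}$$

**Step 7: No runner gains much from non-plain behaviour.** Couple $\pi$ with plain behaviour at the rates $a$. For a runner $i$, let $W^i$ and $\hat W^i$ be the events that it wins lock two under $\pi$ and under plain behaviour. Let $G^i$ be the event that it contacts lock two under plain behaviour but not under $\pi$. Then
$$\Delta^i:=J^i(\pi)-\hat J^i(a)=c_2^i\big(P(W^i)-P(\hat W^i)\big)+P(G^i).$$

If a runner wins lock two under $\pi$, then some runner wins it under plain behaviour. On the disjoint events $G^i\cap A^i$, a runner wins under plain behaviour and none wins under $\pi$. Hence, summing over the runners,
$$\sum_i\big(P(W^i)-P(\hat W^i)\big)\le-\sum_iP(G^i\cap A^i).$$
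Given $\tau_1^i$, the event $G^i$ depends on the other agents only through the flag of $i$. So (16) gives $P(G^i\cap A^i)\ge\frac{49}{50}P(G^i)-O(\eta^{30})$. Since $1/c_2^i\le\frac23<\frac{49}{50}$, we obtain
$$\sum_i\Delta^i/c_2^i\le O(\eta^{30}).$$

By (18), every $\Delta^i$ is at least $-O(\varepsilon)$. Therefore every $\Delta^i$ is $O(\eta^{30})$. Using (18) again, $\hat J^i(a)\ge V^i-O(\eta^{30})$.

**Step 8: The thresholds.** By Steps 1 and 7, the rate of each marker and runner is $O(\eta^{30})$-optimal for $g^i$. The function $B^i$ is continuous, has slope at most $-1$, and satisfies $B^i(t)\le65n^3-t$. Let $\theta^i$ be its zero, or $0$ if $B^i(0)\le0$. Then (5) holds and $\theta^i\le H-1$.

By (17) and $c_1^i\ge\rho/2$,
$$g^i(\theta^i+\eta^4)\le-\eta^{15}/4,\qquad g^i(\theta^i-\eta^4)\ge\eta^{15}/4\ \ \text{ if }\theta^i\ge\eta^4 .$$
Lemma 1 now bounds two quantities by $O(\eta^{15})$. The first is the shortfall $\beta^it-\bar a^i(t)$ for $t\le\theta^i-\eta^4$. The second is the probability of a contact after $\theta^i+\eta^4$, and hence the integrated rate after that time. Since $\beta^i\ge\eta^{11}$, this proves (4).

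**Step 9: An exact threshold NE.** Consider plain profiles in which the pacers use thresholds in $[H,T]$ and all other agents use thresholds in $[0,H]$. For these profiles, (13) and (14) hold without error terms. Hence (16) holds without its error term, and Step 5 applies.

Each $g^i$ is thus non-increasing in $t$, and it is jointly continuous in $t$ and the thresholds. Also $g^i(H)>0$ for pacers, and $g^i(H)<0$ for all other agents. So the crossing points of $g^i$ form a non-empty closed interval inside the allowed range, and this correspondence has a closed graph. Kakutani's fixed point theorem gives a profile in which every threshold is a crossing point.

It remains to check that plain behaviour is optimal at this profile. This is immediate for pacers and markers, since they have $c_2^i=0$. A runner cannot influence the others, because they ignore their flags. By (16), given its first contact time and flag, no other runner ever reaches lock two with probability at least $49/50$. Its net gain from a second contact is therefore at least $\frac32\cdot\frac{49}{50}-1>0$, and is non-increasing in time. By Lemma 1, full rate is optimal.

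Thus $g^i(t)$ is the optimal net gain from a first contact at $t$. By Lemma 1, each agent's threshold strategy is a best response among all strategies. ∎
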